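# One Round, One Step: A Short Convergence Proof for Federated Learning with Sub-model Extraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sub-model extraction lets small devices take part in federated learning by training only some neurons of a shared network. The convergence theorem of FedDSE bounds the resulting error by an $O(1/\sqrt T)$ term plus a floor caused by pruning. We give a short, self-contained proof that treats each communication round as one inexact gradient step and applies one quadratic identity. It needs no virtual averaged model, no consensus lemma and no condition on the learning rate, and it improves the dependence on the number of local steps. The printed bound omits a variance term and one factor of the smoothness constant. We show by counterexamples that both omissions matter, prove the corrected bound, and recover the printed one in a range that includes the cases where its original derivation is sound.

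**KEYWORDS:** Federated learning; Sub-model extraction; Convergence analysis

## 1 INTRODUCTION

Many edge devices can run a neural network but lack the memory to train it. In federated learning (FL) with sub-model extraction, each client therefore trains a subset of the neurons, and the server merges the updates. FedDSE [1] chooses this subset from the activations on the client's data. Its main guarantee, Theorem 6 of [1], is a convergence rate for ReLU networks with an error floor that disappears when nothing is pruned.

The proof in [1] follows a virtual average of the clients' models through every local step. It bounds each client's distance from that average, proves descent for the average, and finally discards all steps except the synchronization times. Other analyses work with whole rounds, but require a learning rate of order $1/(L_sE)$, where $L_s$ is the smoothness constant and $E$ the number of local steps. They do not cover the range $\eta\le 1/(4L_s)$ of [1].

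We observe that this restriction serves only to discard a square. Completing the square instead leaves a term of the same order as the client drift, which the bound already contains. Our contributions are:

- We prove the convergence theorem from the chain rule, the triangle inequality and one identity. The whole proof is in Appendices A.1 and A.2 and uses no result of [1].
- Our bound holds for every learning rate, and its error floor stays bounded as $E$ grows.
- We show that two corrections to the printed bound are necessary.
- We extend the argument to client sampling and coordinate-wise averaging, which the algorithm of [1] uses but its proof does not treat.

## 2 RELATED WORKS

Earlier proofs fall into two groups, according to the time scale on which they measure descent.

### 2.1 Descent at every local step

Stich [2] and Yu, Yang and Zhu [3] analyze local SGD through a virtual average and a consensus lemma. The proof in [1] follows this plan. To control pruning it adds a chain-rule estimate like that of Castiglia et al. [4] for compressed embeddings. The idea of our Lemma 1 comes from [4] and [1]. Without pruning, our bound has the form of [3, Theorem 1], but concerns the server's models and has no step-size condition.

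### 2.2 Descent at every round

Viewing a round as one perturbed step is standard; see Karimireddy et al. [5]. So is splitting the perturbation into bias and noise; see Ajalloeian and Stich [6], whose descent lemma requires a step of at most $1/L_s$. For sub-models, the closest proof is that of Zhou et al. [7]. It uses three auxiliary lemmas, requires $\eta\le1/(6L_sE)$, and has a floor involving the norms of the iterates. Deng, Qiao and Mahdavi [8] treat random and rolling masks through a masked objective. We borrow the viewpoint of [5, 6]. The difference is identity (4) below, which makes it work on the whole range of learning rates.

## 3 PRELIMINARIES

**Problem formulation.** As in [1, Appendix C], there are $N$ clients with equally large datasets, and all take part in each round. The objective $F=\frac1N\sum_nF_n$ has minimum $F_*$. We write $f_n$ for the loss on a fresh, independent mini-batch, so that $\mathbb E\nabla f_n(\mathbf w)=\nabla F_n(\mathbf w)$.

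The network has $M$ neurons, namely hidden ReLU units and output logits. At the start of round $t$, client $n$ keeps at most $rM$ of them, including the outputs. The selection rule is arbitrary and may be random. The mask $\mathbf m^n_t$ zeroes the incoming weights and biases of the other neurons. Starting from $\hat{\mathbf w}^n_0=\mathbf w_t$, the client computes, for $e=0,\dots,E-1$,
$$
\mathbf g^n_e=\mathbf m^n_t\odot\nabla f_n(\mathbf m^n_t\odot\hat{\mathbf w}^n_e),
\qquad
\hat{\mathbf w}^n_{e+1}=\hat{\mathbf w}^n_e-\eta\,\mathbf g^n_e .
$$
The server update analyzed in [1, Eq. (31)] is
$$
\mathbf w_{t+1}=\mathbf w_t-\eta E\,\mathbf v_t,
\qquad
\mathbf v_t=\frac1{NE}\sum_{n,e}\mathbf g^n_e. \tag{1}
$$
We put $\Delta=F(\mathbf w_1)-F_*$ and $\Psi_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2$.

**Back-propagation.** Fix a local step and drop its indices. Let $\mathbf h$ and $\mathbf h'$ list the activations of all neurons on the mini-batch under $\hat{\mathbf w}$ and $\mathbf m\odot\hat{\mathbf w}$, respectively. Let $J_i$ and $J'_i$ be the corresponding Jacobians $\nabla_{\mathbf w_i}h_i$ of neuron $i$ with respect to its own parameters. Let $\delta_i(\mathbf h)=\nabla_{h_i}f_n$ be the signal that back-propagation computes from the weights $\hat{\mathbf w}$ and the stored activations $\mathbf h$.

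With the usual convention $\mathrm{ReLU}'(0)=0$, a unit with zero output transmits nothing in either direction. Hence the signals of the sub-model are $\delta_i(\mathbf h')$, and $J'_i=0$ if $i$ is pruned. By the chain rule, the blocks of the two gradients are
$$
[\nabla f_n(\hat{\mathbf w})]_i=J_i\,\delta_i(\mathbf h),
\qquad
[\mathbf g]_i=J'_i\,\delta_i(\mathbf h'). \tag{2}
$$

## 4 CHALLENGES AND MOTIVATIONS

### 4.1 The Printed Bound Needs Two Corrections

The proof of Theorem 6 in [1] takes $\eta=T^{-1/2}\le1/(4L_s)$ and concludes that
$$
\Psi_T\le\frac{4\Delta}{\sqrt T}+4E\Big(\frac{L_s}{\sqrt T}+\frac12\Big)B+\frac{8L_sE^3G^2}{T},
\qquad
B:=G_h^2H^2rM\epsilon^2+\alpha G^2. \tag{3}
$$
The constants are defined in Section 5. Among them, $\epsilon$ and $\alpha\in[0,1)$ measure the effect of pruning and vanish at $r=1$. This requirement gives the theorem its content. Since $\Psi_T\le G^2$, the choice $\alpha=1/2$ would make (3) true for any algorithm.

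The derivation of (3) replaces stochastic gradients by exact ones in [1, Eq. (57)], and writes $L_s$ for $L_s^2$ in [1, Eq. (58)]. These steps are harmless for full batches and $L_s\le1$. In general, each can make the conclusion false.

**Proposition 1.** *Inequality (3) fails for softmax classifiers that satisfy Assumptions 1–4 below, with $r=1$, $\epsilon=\alpha=\Delta=0$ and $\eta=T^{-1/2}\le1/(4L_s)$:*

- *(a) For one fixed instance with $L_s\le 1$ and stochastic gradients, $\Psi_T\ge1/(40\sqrt T)$ for large $T$, while the right side is $O(1/T)$.*
- *(b) For a family of full-batch instances indexed by $T$, $\Psi_T\to\infty$, while the right side is constant.*

The proof is in Appendix B. Our target is therefore (3) with the variance term and the factor $L_s^2$ restored.

### 4.2 A Round May Be a Long Step

Update (1) has step size $\eta E$, so $x=L_s\eta E$ may exceed $1$, and the usual descent lemma does not apply. We use instead the identity
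$$
\|\mathbf a\|^2-2\langle\mathbf a,\mathbf u\rangle+x\|\mathbf v\|^2
=\|\mathbf u-\mathbf a\|^2+x\|\mathbf v-\mathbf u\|^2+x^2\|\mathbf v\|^2-\|\mathbf u-x\mathbf v\|^2-x\|\mathbf u\|^2 . \tag{4}
$$
It holds in any real inner product space, as expanding the right side shows. For $x\ge0$ the last two terms can be dropped. We will take $\mathbf a$ to be the true gradient, $\mathbf v$ the update direction, and $\mathbf u$ that direction with the sampling noise subtracted. The remaining three terms then measure bias, noise and step length.

## 5 THEORETICAL ANALYSIS

### 5.1 Convergence Analysis

We use the four assumptions of [1], in the form in which its proof uses them.

**Assumption 1** (Smoothness). *Each $\nabla F_n$ is $L_s$-Lipschitz.*

**Assumption 2** (Bounded variance). *$\mathbb E\|\nabla f_n(\mathbf w)-\nabla F_n(\mathbf w)\|^2\le\sigma^2$ for all $n,\mathbf w$.*

**Assumption 3** (Bounded Hessian). *The derivative of each $\delta_i=\nabla_{h_i}f_n$ with respect to the activations has norm at most $H$.*

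**Assumption 4** (Bounded gradients). *$\mathbb E\|\nabla f_n(\mathbf w)\|^2\le G^2$ and $\mathbb E\|\nabla_{\mathbf w_i}h_i(\mathbf w)\|^2\le G_h^2$ for all $n,i,\mathbf w$.*

In [1], smoothness is stated for $F$ but applied to the $F_n$ (Eqs. (49) and (58)). The Hessian bound is stated for the squared norm but applied to the norm. We need Assumption 3 only for the mean value inequality $\|\delta_i(\mathbf h')-\delta_i(\mathbf h)\|\le H\|\mathbf h'-\mathbf h\|$, which is weaker than the consequence drawn in [1, Eq. (39)].

The pruning constants are any $\epsilon,\alpha\ge0$ such that, at every local step,
$$
\|\mathbf h'-\mathbf h\|\le\epsilon,
\qquad
\mathbb E\sum_i\|(J'_i-J_i)\,\delta_i(\mathbf h)\|^2\le\alpha G^2. \tag{5}
$$
Both can be taken to be zero at $r=1$. The first condition is that of [1]. In the second, each pruned neuron contributes the squared norm of its gradient. The calculation in [1, Eq. (40)] takes $J'_i=J_i$ for kept neurons, and under that premise our $\alpha$ is exactly the constant of [1, Eq. (52)]. Definition (5) also covers networks in which pruning changes those Jacobians.

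**Lemma 1.** *At every local step, $\mathbb E\|\mathbf g^n_e-\nabla f_n(\hat{\mathbf w}^n_e)\|^2\le2B$.*

The proof is in Appendix A.1. This is the only place where the structure of the network is used.

**Theorem 2.** *Under Assumptions 1–4, for every $\eta>0$ and $T\ge1$,*
$$
\Psi_T\le\frac{2\Delta}{\eta ET}+2\min\{E,2\}\,B+\frac32L_s^2\eta^2E^2G^2+\frac{L_s\eta\sigma^2}{N}. \tag{6}
$$

The proof is in Appendix A.2. Comparing terms gives the theorem of [1].

**Corollary 3.** *Let $\eta=T^{-1/2}$.*

- *(a) Inequality (3) holds with $L_s^2$ in place of $L_s$ in its last term and with $L_s\sigma^2/(N\sqrt T)$ added.*
- *(b) Inequality (3) holds as printed if $\sigma^2\le4ENB$ and $L_s\le5E$. This includes full batches with $L_s\le1$.*

*In both bounds, $\alpha$ may be replaced by $\min\{\alpha,1/2\}<1$.*

### 5.2 Client Sampling and Coordinate-wise Averaging

Algorithm 1 of [1] is more general than the update (1) analyzed there. Suppose the server samples $N'$ clients uniformly and averages each coordinate over only the sampled clients that hold it. Then
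$$
\mathbf w_{t+1}=\mathbf w_t-\eta E\,P_t\mathbf v_t ,
$$
where $\mathbf v_t$ is the mean of the $N'E$ local gradients. The matrix $P_t$ is diagonal. Its entry is $N'/k$ for a coordinate held by $k\ge1$ clients, and $1$ otherwise.

Let $\kappa$ be a constant bounding these entries; $\kappa=N'$ always works. Put $\rho=0$ if $N'=N$ and $\rho=G/\sqrt{N'}$ otherwise, and let
$$
\beta=\sqrt{2B}+\tfrac12L_s\eta(E-1)G. \tag{7}
$$

**Proposition 4.** *Under Assumptions 1–4, with (5) holding for the sampled clients, every $\eta>0$ gives*
$$
\Psi_T\le\frac{2\Delta}{\eta ET}+\kappa\big(\beta+(1-\kappa^{-1})\rho\big)^2+\kappa^2L_s\eta\Big(\frac{\sigma^2}{N'}+E\rho^2\Big)+\kappa^3L_s^2\eta^2E^2G^2 .
$$

Appendix A.3 obtains this from the same argument in a weighted inner product.

## 6 CONCLUSION

The convergence theorem of FedDSE follows from one application of smoothness per round. Completing a square replaces both the virtual averaged model and the step-size condition, and yields a sharper bound.

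Some limitations remain. The assumptions inherited from [1] idealize ReLU networks with hidden layers, although we use them only at and between points that arise during training. When pruning changes the Jacobians of kept neurons, our $\alpha$ includes that change and can exceed the constant in [1, Eq. (52)]. We also do not claim that the powers of $\kappa$ in Proposition 4 are optimal.

## A PROOFS OF THE CONVERGENCE RESULTS

For random vectors, write $\langle X,Y\rangle_{\mathbb E}=\mathbb E\langle X,Y\rangle$ and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1 Proof of Lemma 1

By (2), block $i$ of $\mathbf g-\nabla f_n(\hat{\mathbf w})$ equals
$$
J'_i\big(\delta_i(\mathbf h')-\delta_i(\mathbf h)\big)+(J'_i-J_i)\,\delta_i(\mathbf h).
$$
The first summand vanishes for pruned neurons. For each of the at most $rM$ kept neurons, its mean square is at most $G_h^2H^2\epsilon^2$, by Assumptions 3 and 4 and (5). The mean squares of the second summands total at most $\alpha G^2$, by (5). Now apply $\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2$. ∎

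### A.2 Proof of Theorem 2

Fix a round $t$. Let $\xi^n_e=\nabla f_n(\hat{\mathbf w}^n_e)-\nabla F_n(\hat{\mathbf w}^n_e)$, and let $\bar\xi$ be the mean of these $NE$ vectors. Put
$$
\mathbf a=\nabla F(\mathbf w_t),\qquad \mathbf v=\mathbf v_t,\qquad \mathbf u=\mathbf v-\bar\xi,\qquad x=L_s\eta E .
$$

*Noise.* Each $\xi^n_e$ has mean zero given everything drawn before its mini-batch. These vectors are therefore orthogonal to $\mathbf a$ and to one another in $\langle\cdot,\cdot\rangle_{\mathbb E}$. Hence $\langle\mathbf a,\mathbf v\rangle_{\mathbb E}=\langle\mathbf a,\mathbf u\rangle_{\mathbb E}$ and $\|\mathbf v-\mathbf u\|_{\mathbb E}^2\le\sigma^2/(NE)$.

*Step length.* Assumption 4 gives $\|\mathbf g^n_e\|_{\mathbb E}\le G$. Thus $\|\mathbf v\|_{\mathbb E}\le G$ and $\|\hat{\mathbf w}^n_e-\mathbf w_t\|_{\mathbb E}\le e\eta G$.

*Bias.* The vector $\mathbf u-\mathbf a$ is the mean over $n$ and $e$ of
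$$
\big(\mathbf g^n_e-\nabla f_n(\hat{\mathbf w}^n_e)\big)+\big(\nabla F_n(\hat{\mathbf w}^n_e)-\nabla F_n(\mathbf w_t)\big).
$$
By Lemma 1 and Assumption 1, this has $\|\cdot\|_{\mathbb E}$-norm at most $\sqrt{2B}+L_se\eta G$. Averaging gives $\|\mathbf u-\mathbf a\|_{\mathbb E}\le\beta$, with $\beta$ as in (7).

Apply $F(\mathbf w+\mathbf d)\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf d\rangle+\frac{L_s}2\|\mathbf d\|^2$ to the step (1), and then use (4):
$$
\begin{aligned}
\|\mathbf a\|_{\mathbb E}^2+\frac{2}{\eta E}\,\mathbb E\big[F(\mathbf w_{t+1})-F(\mathbf w_t)\big]
&\le\|\mathbf a\|_{\mathbb E}^2-2\langle\mathbf a,\mathbf u\rangle_{\mathbb E}+x\|\mathbf v\|_{\mathbb E}^2\\
&\le\beta^2+\frac{x\sigma^2}{NE}+x^2G^2 .
\end{aligned} \tag{8}
$$
If $E=1$, then $\beta^2=2B$. In all cases, $\beta^2\le4B+x^2G^2/2$. Averaging (8) over $t$ and using $F(\mathbf w_{T+1})\ge F_*$ gives (6). ∎

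**Proof of Corollary 3.** The first three terms of (6) are at most $4\Delta/\sqrt T$, $2EB$ and $8L_s^2E^3G^2/T$. This proves (a). Under the conditions of (b), the third term is at most $8L_sE^3G^2/T$ and the fourth is at most $4EL_sB/\sqrt T$. Finally, with $1/2$ in place of $\alpha$, both right sides are at least $G^2\ge\Psi_T$. ∎

### A.3 Proof of Proposition 4

Define $\mathbf a,\mathbf v,\bar\xi$ as above, taking the last two means over the sampled clients, and write $P=P_t$. Let $\zeta$ be the mean of $\nabla F_n(\mathbf w_t)-\mathbf a$ over those clients. Uniform sampling gives $\mathbb E[\zeta\mid\mathbf w_t]=0$ and $\|\zeta\|_{\mathbb E}\le\rho$.

Put $\mathbf u=\mathbf v-\bar\xi-P^{-1}\zeta$ and $\langle X,Y\rangle_P=\mathbb E[X^\top PY]$. Since $P$ and $\zeta$ are determined before the mini-batches are drawn,
$$
\langle\mathbf a,\mathbf v-\mathbf u\rangle_P=0,
\qquad
\|\mathbf v-\mathbf u\|_{\mathbb E}^2\le\frac{\sigma^2}{N'E}+\rho^2 .
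$$
Also $\mathbf u-\mathbf a=(\mathbf v-\bar\xi-\mathbf a-\zeta)+(I-P^{-1})\zeta$. The first bracket is the mean estimated in the bias step, so $\|\mathbf u-\mathbf a\|_{\mathbb E}\le\beta+(1-\kappa^{-1})\rho$.

Because $\|P\mathbf v\|_{\mathbb E}^2\le\kappa\|\mathbf v\|_P^2$, the first inequality of (8) holds in the $P$-inner product with $x=\kappa L_s\eta E$. Apply (4), use $\|X\|_{\mathbb E}^2\le\|X\|_P^2\le\kappa\|X\|_{\mathbb E}^2$, and average over $t$. ∎

## B PROOF OF PROPOSITION 1

Both examples have a scalar input $q$ and two logits, each with a weight and a bias. If the logits differ by $wq+b$, a label $y=\pm1$ incurs the cross-entropy loss $\ell(y(wq+b))$, where $\ell(z)=\log(1+\exp(-z))$. Assumptions 1–4 hold globally. Any $G^2\ge2\max(q^2+1)$ and $L_s\ge\frac12\max(q^2+1)$ are admissible, with the maximum taken over the data.

**(a)** Take $N=E=1$, the two samples $(q,y)=(0,\pm1)$, and batch size one. Start at the minimizer $b_1=0$. With $\tau=\tanh(b/2)$ and $\psi=\tau^2$, we have
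$$
\|\nabla F\|^2=\psi/2,
\qquad
b_{t+1}=b_t-\eta(\tau_t-y_t),
$$
where the $y_t$ are independent uniform signs. Given $b_t$, the increment has mean $-\eta\tau_t$, second moment $\eta^2(1+\psi_t)$ and size at most $2\eta$.

As a function of $b$, $\psi$ satisfies $\psi'=\tau(1-\tau^2)$ and $\psi''\ge\frac12-2\psi$, and $\psi'''$ is bounded. For small $\eta$, Taylor's formula therefore gives
$$
\mathbb E[\psi_{t+1}\mid b_t]\ge(1-\eta)\psi_t+\big(\tfrac14-2\psi_t\big)\eta^2-O(\eta^3)\ge(1-2\eta)\psi_t+\eta^2/5 .
$$
Thus $\mathbb E\psi_t\ge\frac\eta{10}\big(1-(1-2\eta)^{t-1}\big)$. Averaging over $T=\eta^{-2}$ rounds yields $\Psi_T\ge\frac\eta{20}(1-\frac\eta2)\ge\frac\eta{40}$.

**(b)** Take $N=E=2$, full batches, and a scale $s\ge1$. Client 1 holds $(2s,1)$ and $(-2s,-1)$. Client 2 holds $(-s,1)$ and $(s,-1)$. We may take $L_s=3s^2$ and $G^2=10s^2$.

By symmetry, $b=0$ is preserved. In the variable $z=sw$, the local losses are $\varphi_1(z)=\ell(2z)$ and $\varphi_2(z)=\ell(-z)$, and a local step is $z\mapsto z-\theta\varphi_n'(z)$ with $\theta=2\eta s^2$. Their mean $\varphi$ is strictly convex and coercive, and $\|\nabla F\|^2=2s^2\varphi'(z)^2$.

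Start at the minimizer $z_*$ of $\varphi$, with $b=0$. Since $F$ is convex, $\Delta=0$. Put $p=\varphi_2'(z_*)>0$. At $z_*$ we have $\varphi_1'=-p$, $\varphi_1''=p(2-p)$ and $\varphi_2''=p(1-p)$. So the map $\Phi$ describing one round satisfies
$$
\Phi(z_*)-z_*=\frac{\theta^2}2\sum_n\varphi_n''(z_*)\varphi_n'(z_*)+O(\theta^3)=-\frac{\theta^2p^2}{2}+O(\theta^3).
$$
Fix $\theta\in(0,1/6]$ so small that $\Phi(z_*)\ne z_*$. By continuity, some neighborhood of $z_*$ never contains two consecutive iterates. Outside it, $|\varphi'|\ge c$ for some $c>0$ independent of $s$ and $T$.

For large $T$, choose $s^2=\theta\sqrt T/2$. Then $\eta=T^{-1/2}$ and $\eta L_s=3\theta/2\le1/4$. We obtain $\Psi_T\ge2s^2c^2\lfloor T/2\rfloor/T\to\infty$, whereas the right side of (3) equals $1920s^4/T=480\theta^2$. ∎
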